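# The Fraction of the Data Needed for an Exact Posterior Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical variance-reduction stochastic gradient MCMC computes its reference gradient on a subsample, in order to avoid a pass over the data. We ask whether the resulting bias can be removed completely while part of the data stays unread. For regular parametric models with bounded likelihood ratios, it can. We construct a sampler whose output has exactly the posterior law on every data set, and which reads a fraction $\alpha_\infty+o(1)<1$ of typical data. We prove that no exact sampler reads asymptotically less. The constant $\alpha_\infty$ is given by comparing two large-deviation rates, and the same comparison gives the optimal fraction at every exponential accuracy. It equals $1/2$ for a fair coin and exceeds $1/2$ in every well-specified model with a skewed score. For $L$ independent exact draws, the unread fraction is asymptotic to $1/(L\sigma^2)$, where $\sigma^2$ is the sub-Gaussian constant of the standardized score.

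## 1 Introduction

Stochastic gradient MCMC (SG-MCMC) is designed for data sets that are expensive to access. Its variance-reduced versions correct each minibatch gradient with a stored "old gradient". Dubey et al. (2016) compute the old gradient from all $N$ observations. The vrSG-MCMC algorithm of Chen et al. (2017) computes it from a subsample of size $n_1<N$. Chen et al. note that the gradient estimate remains unbiased, and therefore concentrate on the mean square error.

An unbiased gradient does not, however, give unbiased samples. This leaves two questions: *i)* can the bias due to the subsample be removed entirely without reading the remaining data on most runs? and *ii)* if so, how large must $n_1$ be? Every observation changes the posterior, so one might expect the answer to (*i*) to be no. We show that it is yes. For (*ii*), we find the smallest possible ratio $n_1/N$ and prove that it is optimal among all algorithms.

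We first fix notation. Let $\bar\phi$ be the posterior average of a test function $\phi$, and let $\hat\phi_L=L^{-1}\sum_l\phi(\theta_l)$ be a sample average. The bias $|\mathbb E\hat\phi_L-\bar\phi|$ vanishes for all bounded $\phi$ precisely when a uniformly chosen $\theta_l$ is an exact posterior draw. It therefore suffices to study a single draw. The *budget* $T$ is the number of distinct observations read, including all preprocessing.

The idea behind the answer is as follows. A sampler that stops early may have seen a misleading subsample, and may then return a parameter that the full posterior considers very unlikely. Exactness requires the subsample to mislead no more often than the posterior itself produces that parameter. We first show that this requirement, on the exponential scale, bounds $T$ from below. We then show that it is the only obstacle. Finally, we evaluate the threshold in several models.

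## 2 Preliminaries

The data $z_1,\dots,z_N$ lie in a compact metric space $Z$, and $M_N$ is their empirical measure. We write $\mu f=\int f\,d\mu$, and convergence of measures is weak convergence. The posterior density on an open set $\Theta\subseteq\mathbb R^d$ is
$$\rho(\theta)\propto p_0(\theta)e^{\mathcal L(\theta)},\qquad \mathcal L(\theta)=\sum_{i=1}^N\ell_\theta(z_i).$$
The model is fixed as $N\to\infty$. The factors $e^{\ell_\theta}$ need not be normalized.

**Assumption 1.** The prior density $p_0$ is positive and continuous. The function $\ell$ is bounded above, and $\ell,\nabla_\theta\ell,\nabla^2_\theta\ell$ are jointly continuous in $(\theta,z)$. In addition, one of the following holds:

- $\Theta$ is bounded and $\ell$ extends continuously to $\bar\Theta\times Z$;
- $\Theta=\mathbb R^d$ and $\ell$ is concave in $\theta$.

This assumption is in force throughout. A probability measure $P$ on $Z$ is *regular* if $P\ell_\theta$ has a unique maximizer $\theta^*$ over $\bar\Theta$, this maximizer lies in $\Theta$, and
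$$H=-P\nabla^2\ell_{\theta^*}\succ0,\qquad \Sigma=Pss^\top\ne0,\qquad\text{where } s=\nabla\ell_{\theta^*}.$$
Note that $Ps=0$. Let $\lambda$ be the largest eigenvalue of $H^{-1}\Sigma$. The model is *well specified* if $Pe^{\ell_\theta-\ell_{\theta^*}}=1$ for all $\theta$. In that case $H=\Sigma$ and $\lambda=1$.

A *sampler* is a randomized algorithm that reads observations in any adaptive order and then returns a point of $\Theta$. For $\beta\in(0,\infty]$, it is *$\beta$-accurate* if its output law is within $e^{-\beta N}$ of $\rho$ in total variation **for every data set in $Z^N$**. The case $\beta=\infty$ means that it is exact.

## 3 Exact Sampling from a Subsample

We begin with the lower bound, then give an algorithm, and then determine its budget. All proofs are in the appendices.

### 3.1 The necessity of a large subsample

Consider the synthetic model of Chen et al., in which $z_i\sim\mathcal N(\theta,1)$ and $\theta\sim\mathcal N(0,1)$. Run their Langevin algorithm with stepsize $h$, refreshing the subsample $S$ every $m$ steps. The data cancel from the inner minibatch correction, which leaves
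$$\theta_{l+1}=r\theta_l+\frac{hN}{n_1}\sum_{i\in S}z_i+\sqrt{2h}\,\zeta_l,\qquad r=1-h(N+1).$$
If $|r|<1$ and the data have unit sample variance, the stationary variance at refresh times is
$$\frac{2h}{1-r^2}+\frac{1-r^m}{1+r^m}\cdot\frac{N^2}{(N+1)^2}\Big(\frac1{n_1}-\frac1N\Big).\tag{1}$$
For large $m$ and $n_1=N/2$, the subsample alone supplies the whole posterior variance. This is the classical half-sampling identity (Hartigan 1969; Wu 1990). It suggests keeping the subsampling error and injecting less noise.

Exactness requires more than the correct variance. Fix a regular $P$. For $\alpha\in(0,1)$ put $\bar\alpha=1-\alpha$. For a probability measure $M$ on $Z$, define
$$D(M)=\sup_\theta M\ell_\theta-M\ell_{\theta^*}.$$
If $M=\alpha P+\bar\alpha Q$ for a probability measure $Q$, define
$$I_\alpha(M)=\alpha\,\mathrm{KL}(P\|M)+\bar\alpha\,\mathrm{KL}(Q\|M),$$
and otherwise set $I_\alpha(M)=\infty$. Informally, on data with empirical measure $M$, the posterior gives mass $e^{-ND(M)}$ to the vicinity of $\theta^*$. A subsample of size $\alpha N$ resembles $P$ with probability $e^{-NI_\alpha(M)}$.

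Call $\alpha$ *admissible* if
$$I_\alpha(M)\ge\min\{D(M),\beta\}\quad\text{for all }M,\tag{2}$$
and let $\alpha_\beta(P)$ be the infimum of the admissible values.

**Theorem 1.** *Let $P$ be regular and let $0<\alpha<\alpha_\beta(P)$. For any sequence of $\beta$-accurate samplers run on i.i.d. data from $P$,*
$$\Pr(T\le\alpha N)\to0.$$

The samplers may be designed with full knowledge of $P$. No Markov structure or limit on computation is assumed.

### 3.2 An exact subsampling algorithm

We first describe a sampler tuned to a reference law $P$. Its accuracy holds on all data sets, and only its budget depends on whether the data resemble $P$. Section 3.4 removes the need to know $P$.

Fix a sequence $f_1,f_2,\dots$ dense in the unit ball of $C(Z)$, and put $\|\mu\|_k=\max_{j\le k}|\mu f_j|$. For $\alpha\in(\alpha_\beta(P),1)$, set
$$n_1=\alpha N,\qquad \kappa=\bar\alpha/\alpha,\qquad V=H^{-1}-\kappa H^{-1}\Sigma H^{-1}.$$
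Theorem 5(1), whose proof does not use the algorithm, shows that $V\succ0$. Let $\varphi_V$ be the density of $\mathcal N(0,V)$.

> **Algorithm 1.** *Input:* $P$, $\alpha$, $\varepsilon\in(0,1)$, a radius $K$ and an integer $k$.
>
> 1. With probability $\varepsilon$, go to step 5.
> 2. Put each index in $S$ independently with probability $\alpha$, and read those observations. Let $\hat P=n_1^{-1}\sum_{i\in S}\delta_{z_i}$. If $\|\hat P-P\|_k>1/k$, go to step 5.
> 3. Let $\tilde g(\theta)=\frac N{n_1}\sum_{i\in S}\nabla\ell_\theta(z_i)$. Starting at $\theta^*$, iterate $\theta\leftarrow\theta+(NH)^{-1}\tilde g(\theta)$ until $|\tilde g(\theta)|\le1$. Call the result $\tilde\theta$.
> 4. Draw $W\sim\mathcal N(0,V)$. If $|W|\le K$, **return** $\tilde\theta+W/\sqrt N$.
> 5. Read all the data. **Return** a draw from the density proportional to $(\rho-(1-\varepsilon)q)_+$.

Here $q$ is the sub-probability density of the value returned by steps 2–4. Let $G$ be the event that the test in step 2 is passed, and let $w=\sqrt N(\theta-\tilde\theta)$. Then
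$$q(\theta)=N^{d/2}\,\mathbb E_S\big[\mathbf 1_G\,\mathbf 1\{|w|\le K\}\,\varphi_V(w)\big].\tag{3}$$
Step 5 can add missing probability, but it cannot take back probability that step 4 has placed wrongly. We therefore need a pointwise bound on $q$ that holds in the tails and on adversarial data.

**Lemma 2.** *Fix a regular $P$, $\alpha\in(\alpha_\beta(P),1)$, $\varepsilon$ and $K$. For all sufficiently large $k$, all $N\ge k$ and all data sets,*
$$\text{either}\quad q\le(1+\varepsilon)\rho\ \text{ everywhere},\qquad\text{or}\quad \Pr(G)\le e^{-\beta N}.$$
*Consequently, Algorithm 1 is $\beta$-accurate.*

### 3.3 Comparison with existing variance-reduction algorithms

The function $\tilde g$ is the old gradient of vrSG-MCMC, with independent inclusion in place of a fixed subsample size. In vrSG-MCMC its error is added to the full Langevin noise, as in (1). Algorithm 1 subtracts the covariance of that error from the injected noise, and removes the remaining discrepancy with a rare full pass. The method of Dubey et al. begins every run with a full pass, so its budget is $T=N$.

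### 3.4 Optimal budget

**Theorem 3.** *For each $\beta\in(0,\infty]$ there is a sequence of $\beta$-accurate samplers, depending only on the model and on $\beta$, such that*
$$\limsup_N\ \mathbb ET/N\le\alpha_\beta(P)$$
*whenever $M_N$ converges to a regular $P$. In particular, by Theorem 1, $T/N\to\alpha_\beta(P)$ in probability for i.i.d. data from any regular $P$.*

These samplers use a small pilot sample to choose among countably many versions of Algorithm 1. The list of versions comes from a covering argument and is not explicit.

Although (3) is an average over $2^N$ subsets, it need not be evaluated on typical data.

**Proposition 4.** *Let $\beta=\infty$ and fix the inputs of Algorithm 1, with $k$ large. Charge unit cost for real arithmetic, elementary functions, uniform, Gaussian and prior draws, and evaluations of $p_0,\ell,\nabla\ell,f_j$. On data sets with $\|M_N-P\|_k\le1/k$, the algorithm can be run exactly in expected time $O(N\log N)$.*

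Thus the saving is in data access. We do not claim a saving in arithmetic over a full pass.

To obtain $L$ independent draws, apply Theorems 1 and 3 on $\Theta^L$, with the product prior and log-likelihood $\sum_l\ell_{\theta_l}$. This replaces $D$ by $LD$. The optimal fraction for $L$ exact draws is therefore
$$\alpha^{(L)}=\inf\{\alpha: I_\alpha(M)\ge LD(M)\text{ for all }M\}.$$

**Theorem 5.** *Let $P$ be regular.*

1. *For every $\beta>0$ we have $\lambda/(1+\lambda)\le\alpha_\beta\le\alpha_\infty<1$. Moreover, $\alpha_\beta\to\lambda/(1+\lambda)$ as $\beta\downarrow0$.*
2. *Suppose the model is well specified, and let $B=\sup_{\theta,z}e^{\ell_\theta(z)-\ell_{\theta^*}(z)}$. Then*
$$\frac12\le\alpha_\infty\le1-\frac1{2B}.$$
*If $P(b\cdot s)^3\neq0$ for some vector $b$, then $\alpha_\beta>1/2$ for every $\beta>0$.*
3. *Let $\sigma^2$ be the least constant such that $\log Pe^{a\cdot H^{-1/2}s}\le\sigma^2|a|^2/2$ for all $a$. Then*
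$$\lim_{L\to\infty}L\,(1-\alpha^{(L)})=1/\sigma^2.$$

The value $\lambda/(1+\lambda)$ is what variance matching predicts, since it is the point at which $V$ becomes positive semidefinite. Part 2 shows that exactness usually costs strictly more. For $L$ draws, variance matching predicts an unread fraction of about $1/(L\lambda)$. Part 3 shows that exactness replaces the variance $\lambda$ by the sub-Gaussian constant $\sigma^2$.

## 4 Related Work

The closest lower bounds are those of Johndrow, Pillai and Smith (2020). For broad classes of subsampling chains, they bound the cost of an effective sample below by order $N/\log N$, and by order $N$ for particular algorithms. Nagapetyan et al. (2017) and Majka et al. (2026) study the cost of stochastic gradient Langevin dynamics, and Zou, Xu and Gu (2018) give upper bounds for subsampled old gradients. Stochastic-gradient oracles are treated by Chatterji, Bartlett and Long (2020), Ou and Wang (2026), and, at high accuracy, Chen, Chewi, Daskalakis and Rakhlin (2026). These results concern orders of magnitude. Theorems 1 and 3 identify the leading constant for data access, over all algorithms and for each data law.

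Exact subsampling MCMC (Maclaurin and Adams 2014; Bierkens, Fearnhead and Roberts 2019; Zhang, Cooper and De Sa 2020) has the posterior as its invariant law, but does not by itself return an exact draw at a finite time. Strathmann, Sejdinovic and Girolami (2015) obtain unbiased estimates of posterior averages with sublinear expected data access. Their estimates are signed combinations and do not provide samples. We know of no earlier exact posterior sampler that leaves a constant fraction of the data unread in these models.

Several of our tools are established ones:

- Counting minibatch noise as part of the sampling noise goes back at least to Ahn, Korattikara and Welling (2012).
- Completing a fast sampler by a rare residual draw is standard (Devroye 1986). Göbel et al. (2024) use rare expensive corrections to obtain perfect samples from rapidly mixing chains.
- Theorem 1 uses a change of measure in the manner of Lai and Robbins (1985).
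- Theorem 5(3) uses the duality between entropy and sub-Gaussian bounds (Bobkov and Götze 1999).

The new ingredients are criterion (2) and the proof that it gives pointwise domination on all data sets.

## 5 Examples

### 5.1 Categorical data

Let $Z$ be finite, take the full multinomial model with a Dirichlet prior, and let $P$ have full support. Assumption 1 holds in logit coordinates, and $D(M)=\mathrm{KL}(M\|P)$. By Lemma 7 below, the condition $I_\alpha\ge LD$ becomes
$$(L+1)\,\mathrm{KL}(\alpha P+\bar\alpha Q\,\|\,P)\le\bar\alpha\,\mathrm{KL}(Q\|P)\quad\text{for all }Q.\tag{4}$$
This is a strong data processing inequality in the sense of Ahlswede and Gács (1976).

**Corollary 6.** *For a fair coin, $\alpha^{(L)}=L/(L+1)$. For general $P$ with smallest category probability $p$,*
$$\frac{\sqrt p}{1+\sqrt p}\le1-\alpha_\infty\le e\sqrt p.$$

### 5.2 Logistic regression

Suppose the covariates lie in a compact set and have a nonsingular second-moment matrix. Take a Gaussian prior, and let the model be well specified. If $|x\cdot\theta^*|\le R$ for all possible covariates $x$, then $B\le1+e^R$. An exact draw can therefore leave at least a fraction $1/(2+2e^R)-o(1)$ of the data unread.

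### 5.3 The Gaussian model

Some bound on the influence of one observation is necessary. In the model of Section 3.1, where $Z=\mathbb R$, every exact sampler reads all the data almost surely. Otherwise, on some data set and for some $i$ and $R$, it leaves $z_i$ unread and returns a value in $[-R,R]$ with probability $c>0$. Changing $z_i$ does not affect this event. But the posterior mass of $[-R,R]$ tends to zero as $z_i\to\infty$, a contradiction.

## 6 Conclusion

The bias caused by a subsampled old gradient can be removed entirely once $n_1/N$ exceeds $\alpha_\infty$, and no exact method can work with a smaller fraction of the data. The threshold depends on how strongly the unread observations could favor a rival parameter, which the variance of the stochastic gradient does not determine. Our results are asymptotic in a fixed model. Explicit finite-sample parameters and growing dimension remain open.

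# Supplementary Material

## A Basic Properties of the Two Rates

**Lemma 7.** *We have*
$$I_\alpha(M)=\sup_{v\in C(Z)}\big\{\alpha Pv-M\log(\bar\alpha+\alpha e^v)\big\}.\tag{5}$$
*The function $I_\alpha$ is lower semicontinuous and is positive except at $P$. The ratio $I_\alpha(M)/\alpha$ is nondecreasing in $\alpha$. If $M=\alpha P+\bar\alpha Q$ and $\mathrm{KL}(Q\|P)<\infty$, then*
$$I_\alpha(M)=\bar\alpha\,\mathrm{KL}(Q\|P)-\mathrm{KL}(M\|P).\tag{6}$$

*Proof.* The expression in braces is continuous in $L^1(P+M)$, so the supremum may be taken over bounded Borel $v$. If $M(A)<\alpha P(A)$ for some $A$, take $v=t\mathbf 1_A$ and let $t\to\infty$. The supremum is then infinite.

Otherwise $\alpha P=\gamma M$ for a function $0\le\gamma\le1$. Pointwise,
$$\sup_{v\in\mathbb R}\{\gamma v-\log(\bar\alpha+\alpha e^v)\}=\gamma\log\frac\gamma\alpha+(1-\gamma)\log\frac{1-\gamma}{\bar\alpha}.$$
Maximize over $|v|\le t$, integrate against $M$, and let $t\to\infty$. Monotone convergence gives (5).

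Lower semicontinuity follows from (5), and positivity from $I_\alpha(M)\ge\alpha\mathrm{KL}(P\|M)$. The map $\alpha\mapsto\log(1+\alpha(e^v-1))$ is concave and vanishes at $0$, so its ratio to $\alpha$ is nonincreasing. With (5), this gives the monotonicity. For (6), use $\log\frac{dQ}{dM}=\log\frac{dQ}{dP}-\log\frac{dM}{dP}$ in the definition. ∎

In particular, every $\alpha\in(\alpha_\beta,1)$ is admissible.

**Lemma 8.** *Let finite positive measures $\mu_j$ converge to a probability measure $M$, where $M\ge\alpha P$ for some $\alpha>0$.*

*(a) We have $\sup_\theta\mu_j\ell_\theta\to\sup_\theta M\ell_\theta$.*

*(b) Suppose $M=P$ and $0<\delta<1$. For every sufficiently small ball $U$ about $\theta^*$ there is $c>0$ such that, for large $j$,*
$$(1-\delta)H\preceq-\mu_j\nabla^2\ell_\theta\preceq(1+\delta)H\ \text{ on }U,\qquad \mu_j\ell_\theta\le\mu_j\ell_{\theta^*}-c\ \text{ off }U.$$
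*The choices of $U$ and $c$ do not depend on the sequence.*

*Proof.* Weak convergence is uniform on compact subsets of $C(Z)$. Hence $\mu_j\ell_\theta$ and its first two derivatives converge locally uniformly. For bounded $\Theta$, the functions themselves converge uniformly on $\bar\Theta$, and both claims follow.

In the concave case, uniqueness of the maximizer gives $P\ell_\theta\to-\infty$ as $|\theta|\to\infty$. The same then holds for $M\ell_\theta\le\alpha P\ell_\theta+\bar\alpha\sup\ell$. Thus, on a large sphere about $\theta^*$, eventually $\mu_j\ell_\theta<\mu_j\ell_{\theta^*}$. Concavity extends this inequality outside the sphere, which proves (a). The same argument on the boundary of $U$ proves (b). ∎

We record three consequences of part (b). First, the posterior concentrates at $\theta^*$ whenever $M_N\to P$. Second, maximizing the two quadratic bounds gives
$$D(M)=\big(\tfrac12+o(1)\big)\,|H^{-1/2}Ms|^2\qquad\text{as }M\to P.\tag{7}$$

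Third, suppose $M_N\to P$ and $\theta_N\to\theta^*$. Put $x_N=N^{-1/2}\nabla\mathcal L(\theta_N)$ and $u_N=x_N^\top H^{-1}x_N$. Expand $\mathcal L$ about $\theta_N$ on $U$ and integrate the quadratic upper bound. This gives
$$\frac1{\rho(\theta_N)}\le\frac{\sup_Up_0}{p_0(\theta_N)}\det\Big(\frac{(1-\delta)NH}{2\pi}\Big)^{-1/2}e^{u_N/(2-2\delta)}+O(e^{-cN/2}).$$
Since $\delta$ and $U$ can be arbitrarily small,
$$N^{-d/2}\rho(\theta_N)\ge(1-o(1))\det(H/2\pi)^{1/2}\,e^{-(1/2+o(1))u_N}.\tag{8}$$
This bound does not require $u_N$ to be bounded.

## B Proof of Theorem 1

Since $\alpha$ is not admissible, there are $M=\alpha P+\bar\alpha Q$ and $\gamma$ such that
$$I:=I_\alpha(M)<\gamma<\min\{D(M),\beta\}.$$
Choose $\theta'$ with $M(\ell_{\theta'}-\ell_{\theta^*})>\gamma$. For small enough balls $U$ about $\theta^*$ and $U'$ about $\theta'$, the bounded function
$$f(z)=\inf_{\theta\in U'}\ell_\theta(z)-\sup_{\theta\in U}\ell_\theta(z)$$
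satisfies $Mf>\gamma$. On any data set with $M_Nf>\gamma$, the posterior mass of $U$ is at most $e^{-\gamma N}/\int_{U'}p_0$. Since $\gamma<\beta$, the sampler returns a point of $U$ on such data with probability at most $Ce^{-\gamma N}$.

List the observations as $y_1,\dots,y_N$ in the order first read, followed by the unread ones in index order. If the data are i.i.d., then the $y_j$ are i.i.d. with the same law and are independent of the sampler's random seed. This holds because each new index is chosen before its value is seen.

Let $n=\lfloor\alpha N\rfloor$, and define
$$E=\{T\le n\text{ and the output lies in }U\},\qquad F=\{M_Nf>\gamma\}.$$
The event $E$ depends only on the seed and on $y_1,\dots,y_n$. For i.i.d. data from $M$, the bound above gives $\Pr_M(E\cap F)\le Ce^{-\gamma N}$.

Let $\Pr'$ be the law under which $y_1,\dots,y_n$ are i.i.d. from $P$ and the remaining $y_j$ are independently i.i.d. from $Q$. Its density with respect to $\Pr_M$ is
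$$\Lambda=\prod_{j\le n}\frac{dP}{dM}(y_j)\prod_{j>n}\frac{dQ}{dM}(y_j).$$
By the law of large numbers, $\Pr'(F)\to1$ and $N^{-1}\log\Lambda\to I$ in $\Pr'$-probability. Therefore
$$\Pr{}'(E)\le o(1)+e^{N(I+\gamma)/2}\Pr{}_M(E\cap F)\to0.$$
Finally, $\Pr_P(E)=\Pr'(E)$. Under $\Pr_P$, the output lies in $U$ with probability tending to one, by posterior concentration and $\beta$-accuracy. Hence $\Pr_P(T\le n)\to0$. ∎

## C Proofs for Algorithm 1

The measure $\hat P$ has mass at most $1/\alpha$. So any sequence of measures that pass the test, with $k\to\infty$, converges to $P$.

Fix a ball $U_0$, with closure in $\Theta$, as in Lemma 8(b) with $\delta=1/2$. For large $k$, on the event $G$, the map in step 3 is $\frac12$-Lipschitz on $U_0$ in the norm $|H^{1/2}\cdot|$. It moves $\theta^*$ by $o(1)$ as $k\to\infty$. Hence step 3 ends after $O(\log N)$ iterations, and $\tilde\theta\to\theta^*$ uniformly on $G$. In particular, $q$ is supported in $U_0$ when $k$ is large and $N\ge k$.

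Put $y=N^{-1/2}\tilde g(\theta)$. On the event $G\cap\{|w|\le K\}$ in (3), the Hessian bound gives
$$|y|\le K':=2\|H\|K+1.\tag{9}$$

### Proof of Lemma 2

Suppose the dichotomy fails for infinitely many $k$. Along these $k$ there are sizes $N\ge k$, data sets and points $\theta_N$ such that
$$q(\theta_N)>(1+\varepsilon)\rho(\theta_N),\qquad\Pr(G)>e^{-\beta N}.\tag{10}$$
Since $q(\theta_N)>0$, we have $\theta_N\to\theta^*$. By compactness, we may assume that $M_N\to M$.

**Case 1: $M\ne P$.** Fix $v\in C(Z)$. On $G$ we have $\sum_{i\in S}v(z_i)=\alpha N(Pv+o(1))$, uniformly in $S$. Also,
$$\mathbb E\exp\sum_{i\in S}v(z_i)=\prod_{i=1}^N(\bar\alpha+\alpha e^{v(z_i)}).$$
Markov's inequality and (5) give
$$\limsup N^{-1}\log\Pr(G)\le-I_\alpha(M).$$

By (3), $q\le CN^{d/2}\Pr(G)$. On the other hand,
$$\rho(\theta_N)\ge p_0(\theta_N)\,e^{\mathcal L(\theta_N)-\sup\mathcal L}.$$
The right side is at least $e^{-CN}$, because $\ell$ is bounded above. So (10) forces $I_\alpha(M)<\infty$, which means $M\ge\alpha P$. Lemma 8(a) now improves the bound to $\rho(\theta_N)\ge e^{-ND(M)-o(N)}$. Using both inequalities in (10), we obtain
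$$0<I_\alpha(M)\le\min\{D(M),\beta\}<\infty.$$

Take an admissible $\alpha'<\alpha$. Lemma 7 gives
$$I_\alpha(M)\ge\frac\alpha{\alpha'}\min\{D(M),\beta\},$$
which is a contradiction.

**Case 2: $M=P$.** Let $y_N=N^{-1/2}\tilde g(\theta_N)$, and define $x_N,u_N$ as in (8). The vector $y_N$ is a sum of independent terms of size $O(N^{-1/2})$. Its mean is $x_N$, and its covariance tends to $\kappa\Sigma$. Also $x_N=o(\sqrt N)$, because $M_N\nabla\ell_{\theta_N}\to Ps=0$.

On $G\cap\{|w|\le K\}$, expanding $\tilde g$ about $\tilde\theta$ gives $y_N=-Hw+o(1)$ uniformly. Therefore
$$N^{-d/2}q(\theta_N)\le(1+o(1))\,\mathbb E\big[\varphi_V(H^{-1}y_N)\mathbf 1\{|y_N|\le K'\}\big].\tag{11}$$
After passing to a subsequence, either $x_N$ converges or $|x_N|\to\infty$.

Suppose $x_N\to x$. The central limit theorem gives $H^{-1}y_N\Rightarrow\mathcal N(H^{-1}x,\kappa H^{-1}\Sigma H^{-1})$. Drop the indicator in (11) and use $V+\kappa H^{-1}\Sigma H^{-1}=H^{-1}$. We obtain
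$$\limsup N^{-d/2}q(\theta_N)\le\det(H/2\pi)^{1/2}e^{-x^\top H^{-1}x/2}.$$
Together with (8), this contradicts (10).

Suppose instead that $|x_N|\to\infty$. Choose $c>0$ with $\kappa\Sigma\preceq(1-2c)H$, and put $a=H^{-1}x_N$. Since $|a|=o(\sqrt N)$, we may expand the cumulant generating function of each summand:
$$\log\mathbb Ee^{-a\cdot y_N}=-u_N+\tfrac12a^\top\mathrm{Cov}(y_N)a+O(|a|^3/\sqrt N)\le-\big(\tfrac12+c-o(1)\big)u_N.$$
Now $\Pr(|y_N|\le K')\le e^{K'|a|}\mathbb Ee^{-a\cdot y_N}$, and $|a|=o(u_N)$. Hence (11) gives
$$N^{-d/2}q(\theta_N)\le e^{-(1/2+c-o(1))u_N}.$$
By (8), $q(\theta_N)/\rho(\theta_N)\to0$. This again contradicts (10), and the dichotomy is proved.

**Accuracy.** Put $q'=(1-\varepsilon)q$. The output density is $q'+t(\rho-q')_+$, where
$$t=\frac{\int(\rho-q')}{\int(\rho-q')_+}\le1.$$
Its total variation distance from $\rho$ is therefore $\int(q'-\rho)_+$. In the first alternative this is zero, since $q'\le(1-\varepsilon^2)\rho$. In the second it is at most $\int q\le\Pr(G)\le e^{-\beta N}$. ∎

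### Proof of Theorem 3

Let $a$ be rational with $\alpha_\beta(P)<a<1$. Choose $\alpha>\alpha_\beta(P)$, $\varepsilon$ and $K$ so that
$$\alpha+\varepsilon+\Pr(|W|>K)<a,$$
and take $k$ from Lemma 2. If $\|M_N-P\|_k\le1/(2k)$, Chebyshev's inequality gives $\Pr(G^c)=O(1/N)$. Hence, for $N$ above some $N_0$, this version is $\beta$-accurate and satisfies $\mathbb ET\le aN$ on all such data sets.

For fixed $a$, the open sets $\{\mu:\|\mu-P\|_k<1/(4k)\}$ obtained in this way cover the regular laws with $\alpha_\beta<a$. The space of probability measures on $Z$ is second countable, so there is a countable subcover. Collect these subcovers over all rational $a$, and enumerate the sets as $O_j$, with parameters $(P_j,k_j,N_{0,j},a_j)$.

At size $N$, read $\lceil\sqrt N\rceil$ observations uniformly with replacement, and let $\tilde P$ be their empirical measure. Put $\bar k=\lfloor N^{1/10}\rfloor$. Consider the indices $j\le N$ for which
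$$N_{0,j}\le N,\qquad k_j\le\bar k,\qquad\tilde P\in O_j.$$
Choose one with the smallest $a_j$, and run that version with fresh randomness. If there is none, read all the data and sample from $\rho$. For every fixed data set, the output law is a mixture of $\beta$-accurate laws. It is therefore $\beta$-accurate.

By Chebyshev's inequality, $\|\tilde P-M_N\|_{\bar k}\le1/(4\bar k)$ except with probability at most $16\bar k^3/\sqrt N=o(1)$. On this event the chosen version satisfies $\|M_N-P_j\|_{k_j}\le1/(2k_j)$. Its expected budget is then at most $a_jN$.

Now suppose $M_N\to P$ and $\alpha_\beta(P)<a<1$, with $a$ rational. Some $O_j$ with $a_j=a$ contains $P$, and so contains $\tilde P$ with probability tending to one. Thus $\limsup\mathbb ET/N\le a$. Let $a\downarrow\alpha_\beta(P)$.

For i.i.d. data, $M_N\to P$ almost surely, and bounded convergence gives the same bound after averaging over the data. Combined with Theorem 1, this gives convergence in probability. ∎

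### Proof of Proposition 4

We use the following result of Huber (2016). Suppose that $C>1$ and $\delta\in(0,1)$ are known, and that a coin has unknown success probability $p$ with $Cp\le1-\delta$. Then a coin with success probability $Cp$ can be simulated with an expected $O(C/\delta)$ flips. For $C\le1$, one flip suffices.

Implement step 5 by repeatedly drawing $\theta\sim\rho$ and rejecting it with probability $q'(\theta)/\rho(\theta)\le1-\varepsilon^2$. A round succeeds with probability $1-\int q'$, which is also the probability of reaching step 5. By Wald's identity, it suffices to show that one round has expected cost $O(N\log N)$.

*Drawing from $\rho$.* Apply the iteration of step 3 to the full data. This gives $\bar\theta\in U_0$ with $|\nabla\mathcal L(\bar\theta)|\le1$. By Lemma 8(b),
$$\psi(\theta):=p_0(\theta)e^{\mathcal L(\theta)-\mathcal L(\bar\theta)}\le\bar\psi(\theta):=Ce^{-cN|\theta-\bar\theta|^2}+Ce^{-cN}p_0(\theta),$$
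and $\int\psi\ge cN^{-d/2}$. A rejection trial with envelope $\bar\psi$ costs $O(N)$ and succeeds with probability $p_1=\int\psi/\int\bar\psi\ge c'>0$. This supplies both posterior draws and a $p_1$-coin.

*A coin for $q(\theta)$.* We may assume $\theta\in U_0$, since $q$ vanishes elsewhere. Put $x=N^{-1/2}\nabla\mathcal L(\theta)$ and $a=c_0x$. For a small constant $c_0$, Hoeffding's lemma gives
$$J:=\mathbb Ee^{-a\cdot y}\le e^{-c_0|x|^2/2}.$$
The number $J$ is an explicit product of $N$ factors, and the law of $S$ tilted by $e^{-a\cdot y}/J$ still has independent inclusions. Draw $S$ from this tilted law, and declare success with probability
$$e^{a\cdot y-K'|a|}\,\mathbf 1_G\,\mathbf 1\{|w|\le K\}\,\varphi_V(w)/\varphi_V(0).$$
This is at most one by (9). A flip costs $O(N\log N)$. Its success probability $p_2$ satisfies $q(\theta)=A(\theta)p_2$, where
$$A(\theta)=N^{d/2}\varphi_V(0)e^{K'|a|}J.$$
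Strong concavity on $U_0$ gives $|x|\ge c\sqrt N|\theta-\bar\theta|-1$. Hence $\int_{U_0}A=O(1)$.

*Combining the coins.* We have $q'/\rho=C(\theta)p_1p_2$, where $C(\theta)=(1-\varepsilon)A(\theta)\int\bar\psi\,/\,\psi(\theta)$ is known. Moreover,
$$\int_{U_0}C(\theta)\rho(\theta)\,d\theta\le p_1^{-1}\int_{U_0}A=O(1).$$
Huber's procedure, with $\delta=\varepsilon^2$, therefore uses $O(1)$ expected flips per round. ∎

## D Proofs for the Value of the Threshold

### Proof of Theorem 5(3)

Put $\xi=H^{-1/2}s$. It is bounded, centered and not almost surely zero, so $0<\sigma^2<\infty$. Let $M=\alpha P+\bar\alpha Q$ and let $\bar\alpha\to0$. By (7), uniformly in $Q$,
$$D(M)=\big(\tfrac12+o(1)\big)\bar\alpha^2|Q\xi|^2.$$

Set $a=Q\xi/\sigma^2$ and $f=a\cdot\xi-\sigma^2|a|^2/2$. Then $a$ is bounded, $\sup|f|=O(|a|)$, and $Pe^f\le1$. Taking $v=\log((e^{-f}-\bar\alpha)/\alpha)$ in (5) gives
$$I_\alpha(M)\ge\bar\alpha\,Qf+\alpha P\log\big(1-\kappa(e^f-1)\big)\ge\bar\alpha|Q\xi|^2\Big(\frac1{2\sigma^2}-O(\bar\alpha)\Big).$$

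Conversely, fix $0<\tau<\sigma^2$ and choose $a$ with $\log Pe^{a\cdot\xi}>\tau|a|^2/2$. For $Q\propto e^{a\cdot\xi}P$,
$$\mathrm{KL}(Q\|P)<a\cdot Q\xi-\tau|a|^2/2\le|Q\xi|^2/(2\tau).$$
By (6), $I_\alpha(M)\le\bar\alpha\mathrm{KL}(Q\|P)$. The two bounds together show that
$$\inf_{M:\,D(M)>0}\frac{I_\alpha(M)}{D(M)}=\frac{1+o(1)}{\bar\alpha\sigma^2}.$$
The left side is nondecreasing in $\alpha$, and $\alpha^{(L)}$ is the point at which it reaches $L$. This proves part 3. It also shows that $\alpha_\infty<1$. ∎

### Proof of Theorem 5(1)

The inequality $\alpha_\beta\le\alpha_\infty$ is immediate from (2). Let $\alpha$ be admissible, fix $b\in\mathbb R^d$, and put $M_t=(1+t\kappa\,b\cdot s)P$. By (6),
$$I_\alpha(M_t)=\tfrac12t^2\kappa\,b^\top\Sigma b+O(t^3).$$
Evaluating the supremum in $D$ at $\theta^*+tb$ gives
$$D(M_t)\ge t^2\big(\kappa\,b^\top\Sigma b-\tfrac12b^\top Hb\big)+o(t^2).$$
For small $t$, condition (2) requires $I_\alpha(M_t)\ge D(M_t)$. Hence $\kappa\Sigma\preceq H$, which is the inequality $\alpha\ge\lambda/(1+\lambda)$.

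Now fix $\alpha>\lambda/(1+\lambda)$, so that $\kappa\Sigma\preceq(1-2c)H$ for some $c>0$. In (5), take $v=-s\cdot H^{-1}(Ms)/\alpha$. As $M\to P$, a second-order expansion gives
$$I_\alpha(M)\ge\big(\tfrac12+c-o(1)\big)|H^{-1/2}Ms|^2.$$
By (7), $I_\alpha\ge D$ on an open neighborhood of $P$. On its compact complement, $I_\alpha$ has a positive lower bound by Lemma 7. Thus $\alpha$ is admissible for all small $\beta$. ∎

### Proof of Theorem 5(2)

The lower bound is part 1 with $\lambda=1$. For the upper bound, let $\bar\alpha=1/(2B)$. Fix $\theta$ and put $r=e^{\ell_\theta-\ell_{\theta^*}}$, so that $0<r\le B$ and $\int r\,dP=1$. Define
$$\chi(t)=\log\frac{1/t-\bar\alpha}{\alpha}.$$
Then $\chi(1)=0$, and $\chi''(t)=t^{-2}-\bar\alpha^2(1-\bar\alpha t)^{-2}\ge0$ on $(0,B]$. Jensen's inequality gives $P\chi(r)\ge0$. Taking $v=\chi(r)$ in (5) yields
$$I_\alpha(M)\ge\alpha P\chi(r)+M\log r\ge M(\ell_\theta-\ell_{\theta^*}).$$
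The supremum over $\theta$ gives $I_\alpha\ge D$.

For the last claim, take $\theta=\theta^*+tb$ and $M=rP$. Since the model is well specified, $D(M)=\mathrm{KL}(M\|P)$. Write $r=1+\eta$, where $P\eta=0$ and $\eta=t\,b\cdot s+O(t^2)$ uniformly. At $\alpha=1/2$ we have $Q=(1+2\eta)P$, so (6) gives
$$I_{1/2}(M)-D(M)=\tfrac12\mathrm{KL}(Q\|P)-2\mathrm{KL}(M\|P)=-\tfrac13t^3P(b\cdot s)^3+O(t^4).$$
Choose a small $t$ for which this is negative and $D(M)<\beta$. For this $M$, the function $\alpha\mapsto I_\alpha(M)$ is continuous near $1/2$. Hence (2) also fails for some $\alpha>1/2$. ∎

### Proof of Corollary 6

For a fair coin and $Q=\mathrm{Bernoulli}((1+x)/2)$,
$$\mathrm{KL}(Q\|P)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
Mixing with $P$ replaces $x$ by $\bar\alpha x$. This multiplies the series by at most $\bar\alpha^2$, with asymptotic equality as $x\to0$. So (4) holds exactly when $(L+1)\bar\alpha\le1$.

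For general $P$, take $L=1$ and $\bar\alpha=\sqrt p/(1+\sqrt p)$. Let $\Phi(u)=(1+u)\log(1+u)-u$. The function $dQ/dP-1$ takes values in $[-1,1/p-1]$, so (4) follows if $2\Phi(\bar\alpha u)\le\bar\alpha\Phi(u)$ on this interval. The difference $\bar\alpha\Phi(u)-2\Phi(\bar\alpha u)$ vanishes at $0$. Its derivative is
$$\bar\alpha\log\frac{1+u}{(1+\bar\alpha u)^2},$$
which has the sign of $u(1-2\bar\alpha-\bar\alpha^2u)$. The second factor is nonnegative for $u\le1/p-1$, so the difference is nonnegative. This proves the lower bound on $1-\alpha_\infty$.

Conversely, let $\alpha$ be admissible for $\beta=\infty$, and let $Q$ be the point mass on a category of probability $p$. By (6), $I_\alpha(M)+D(M)=\bar\alpha\log(1/p)$. Hence $I_\alpha(M)\ge\frac{\bar\alpha}2\log(1/p)$. Since $dP/dM\le1/\alpha$ and $dQ/dM\le1/\bar\alpha$, we also have
$$I_\alpha(M)\le\alpha\log(1/\alpha)+\bar\alpha\log(1/\bar\alpha)\le\bar\alpha\log(e/\bar\alpha).$$
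Therefore $\bar\alpha\le e\sqrt p$. ∎
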